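# The Head Cost of Flattening Column-Routed Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Column-routed attention, the operator behind the Nestor architecture of Chu, Pai and Ma (2026), sends each token to $K$ of $C$ attention modules. We ask how many ordinary softmax heads one layer needs to compute this operator, when arbitrary mixture-of-experts (MoE) networks may prepare its queries, keys and values. The difficulty is that two tokens must agree on which head handles a shared column without seeing each other's routing. With a linear readout and $K\ge2$, all $C$ heads are needed. Wider heads reduce the total width to exactly $\min\{C,K^2\}$ times that of a column. With a nonlinear readout, the number of heads is

$$\Theta\Big(K\cdot\min\Big\{K,\ \frac{\log(C/K)}{\log\log(C/K)}\Big\}\Big).$$

Our construction is exact at every context length. Our lower bounds allow tokenwise networks of any fixed size, input-dependent sparse masks, unbounded weights, and an error that only tends to zero. Flattening therefore costs more than a constant factor in heads, but less than a logarithmic one.

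## 1 Introduction

**Column-routed attention.** In Nestor (Chu et al., 2026), each token selects $K$ of $C$ *columns*, which are attention modules with separate weights. Within a column, it attends to the earlier tokens that selected that column. A token thus carries only $K$ queries, keys and values, however large $C$ is.

**Flattening.** An MoE transformer shares its heads among all tokens, but its experts can compute token-dependent queries, keys and values. In the last remark of their appendix, Chu et al. use this to simulate a column with one shared head. They conclude that the two architectures should differ by constant factors. Their construction gives each token one column label, whereas their trained models use $K\ge3$.

**The alignment problem.** A new obstacle appears at $K=2$. Let a query use columns $\{1,2\}$ and an earlier token use $\{2,3\}$. If both load their columns into two heads in increasing order, column 2 lands in different heads and its score is never computed. There are two obvious repairs: one head per column, or one head per pair of a query slot and a key slot. They cost $C$ and $K^2$ heads. *How many heads are really needed?*

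**Our contributions.** We answer this question for one attention layer.

- **An exact simulation with few heads** (Theorem 1). With a nonlinear readout, the overhead over $K$ heads is $O(\log(C/K)/\log\log(C/K))$.
- **A matching lower bound** (Theorem 1). No choice of tokenwise networks and sparse masks improves on the better of this construction and the $K^2$ construction by more than a constant factor.
- **The exact cost of a linear readout** (Theorem 2). If head outputs are combined linearly, the least total width is that of the better obvious repair.

Related work is discussed in Appendix A.

## 2 Routed and Flat Attention

**The routed operator.** A token is $x=(A,(q_c,k_c,v_c)_{c\in A})$, where $A\subseteq[C]$ has $K$ elements and all vectors lie in $[-1,1]^d$. On tokens $x_1,\dots,x_S$, the output at the last position is $T=(T_c)_{c\in A_S}$, where

$$T_c=\frac{\sum_{i:\,c\in A_i}e^{q_{Sc}\cdot k_{ic}}\,v_{ic}}{\sum_{i:\,c\in A_i}e^{q_{Sc}\cdot k_{ic}}}.\tag{1}$$

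**Flat layers.** A *flat layer* with $H$ heads of width $m$ computes

$$o_h=\frac{\sum_{i\le S}M_{hi}\,e^{u_{hi}}\,\hat v_{hi}(x_i)}{\beta_h+\sum_{i\le S}M_{hi}\,e^{u_{hi}}},\qquad u_{hi}=\hat q_h(x_S)\cdot\hat k_{hi}(x_i),\tag{2}$$

with $0/0=0$, and returns a readout $R(x_S,o_1,\dots,o_H)$. The queries and keys lie in $\mathbb R^m$ and the values in $\mathbb R^p$. They are computed by tokenwise networks, which may depend on the position. The masks $M_{hi}\in\{0,1\}$ may depend on the whole input. The constant $\beta_h\ge0$ is the weight of an attention sink. The readout is *linear* if it is affine in $(o_h)_h$ for each $x_S$.

This class contains the attention of an MoE transformer, sparse attention, mixtures of attention projections, and their combinations.

**Simulation.** We say that $H$ heads *suffice* if, at each context length, some fixed architecture approximates (1) arbitrarily well as its weights vary. Appendix B gives the formal definition.

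## 3 Theoretical Analysis

The results below are informal. Appendix C contains their precise forms and proofs. For $z\ge1$, let $\lambda(z)\ge1$ solve $\lambda^\lambda=z$, so that $\lambda(z)\sim\log z/\log\log z$.

> **Theorem 1** (Informal version of Theorem C.1). The least number of heads of width $d$ that suffice is $\Theta(K\min\{K,\lambda(C/K)\})$, with absolute constants. If $\lambda(C/K)\le\sqrt K$, wider heads reduce the total width $Hm$ by at most a constant factor.

**Agreement by majorities.** Take $K=2$ and $C=4$. Let columns 1, 2 and 3 own one head each. A token that uses column 4 loads it into the two heads that its other column leaves free. Any two such tokens meet in one or two heads. Signed interpolation weights make their total contribution exactly one, so three heads suffice.

**From majorities to grids.** In general we spread each column over random heads. A majority of $t$ copies is unavailable with probability $2^{-\Theta(t)}$, which suggests an overhead of $\log(C/K)$. We instead use a grid of smaller majorities, in which queries choose a row and keys choose a vertical line. The few blocked majorities in a row go to a sparsely used reserve. This lowers the failure probability to $t^{-\Omega(t)}$ and saves the factor $\log\log(C/K)$.

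**Why no layer does better.** A nonlinear readout might conceivably decode several columns from heads that mix them. We prove that it cannot. For every pair of routing sets and every shared column $c$, some head must have the logit $q_c\cdot k_c$, up to terms that depend on one token only. A counting argument then gives the lower bound.

> **Theorem 2** (Informal version of Theorem C.2). With a linear readout and $K\ge2$, exactly $C$ heads of width $d$ are needed. Over all head widths, the least total width is exactly $d\min\{C,K^2\}$.

A linear readout cannot merge softmax denominators, so a single head must cover a query's whole column. For $C=K^2$, the overhead in total width is $K$ with a linear readout and $\Theta(\log K/\log\log K)$ with a nonlinear one. For the values $C=8$ and $K\ge3$ of Chu et al., a linear readout needs the width of all eight columns.

## 4 Conclusion

One head reproduces top-1 column routing, but the overhead for top-$K$ routing is not bounded uniformly in $K$ and $C$. We determined it exactly for linear readouts and up to constants for nonlinear ones.

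The results have four limitations. They concern one attention layer. The lower bounds use long contexts and give a positive error floor for each architecture, without estimating its size. The constant in our general construction is very large, so its gain is asymptotic. Finally, when $\lambda(C/K)\gg\sqrt K$, we do not know whether heads much wider than $d$ help a nonlinear readout.

# Appendix

## A Related Work

**Routed attention.** Csordás et al. (2024) route attention projections, and Piękos et al. (2025) route tokens to heads. Chu et al. (2026) let a token's choice of $K$ columns determine both. We take from their remark the use of experts to prepare the inputs of a shared head, and of label equality as a mask.

**Lower bounds on heads.** Mousavi-Hosseini et al. (2025) and Yu et al. (2025) show that retrieval tasks need about one head per retrieved quantity. Yu et al. allow a nonlinear readout with bounded weights and obtain rates. The analogue here is $H\ge K$. Our bounds exceed it by an unbounded factor, which comes from coordination between tokens.

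Amsel et al. (2025) trade head width against head count for nearest-neighbor retrieval. Usami et al. (2026) count the cache entries needed to fuse heads. Rajaraman et al. (2026) and Opazo (2026) cancel heads by taking finite differences over many positions, and our proof of Theorem C.2 uses a differential form of that device. These works do not consider routed targets.

**Quorums.** Majorities of randomly placed copies come from the shared-memory simulation of Upfal and Wigderson (1987). They use logarithmically many copies and prove a lower bound of order $\log n/\log\log n$. Our final counting step adapts their argument, which also appears for batch codes (Paterson et al., 2009). Proposition C.4 attains this counting bound, and we know of no earlier construction that does. It controls contention only and is not a parallel algorithm.

Grid quorums are due to Cheung et al. (1992). Our weights are the multiplication rule for Shamir shares (Shamir, 1979; Ben-Or et al., 1988). Comparing all pairs within a bin is standard in private set intersection (see Pinkas et al., 2018). Merging partial softmax sums is also standard (Milakov and Gimelshein, 2018).

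**Independence of exponentials.** Lemma C.6 belongs to the circle of results of Rosenlicht (1961) and Ax (1971). We prove it directly, and extend it to limits with diverging weights in Lemma C.8.

## B Mathematical Description of the Model

*Definable* means definable in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$. Every finite network built from arithmetic, comparisons, roots, $\exp$ and $\log$ is definable. This includes ReLU, SiLU, normalization, softmax, top-$K$ routers and finite lookup tables.

An *architecture* is a flat layer whose maps, masks, sink weights and readout are definable jointly in their inputs and a finite weight vector $\theta$. We say that $H$ heads of width $m$ *suffice* if there is a value width $p$ such that, for every $S$, some architecture with these sizes satisfies

$$\inf_\theta\ \sup_{x_1,\dots,x_S}\|R-T\|=0.\tag{3}$$

Let $H^*(m)$ be the least such $H$, and let $H^*_{\rm lin}(m)$ be the least with a linear readout.

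The architecture must be fixed before the accuracy. Otherwise one head could pack a discretized context into the digits of a scalar, and the question would be empty.

We use three standard facts (van den Dries and Miller, 1994; van den Dries, 1998).

1. Compositions, derivatives and limits in a real parameter of definable functions are definable.
2. A definable family of nonempty sets has a definable selection.
3. The domain of finitely many definable functions has a finite cell decomposition on whose cells they are analytic and have constant sign.

## C Formal Statements and Proofs

### C.1 Head Counts

Let $1\le K\le C$, $m\ge d$, $w=\lfloor m/d\rfloor$ and $\lambda=\lambda(C/K)$.

> **Theorem C.1.** There is an absolute constant $\kappa$ such that the following hold.
>
> (a) $H^*(d)\le\min\{C,K^2,\kappa K\lambda\}$. One position-independent layer with $p=d+2$ attains this with zero error for all $S$.
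>
> (b) $H^*(m)\ge K$ and $wH^*(m)\ge K\min\{K/(2w),\ \lambda/3\}$.

Taking $w=1$ gives the first claim of Theorem 1. For general $w$, the ratio $t=wH^*(m)/K$ satisfies $t\ge w$. Hence $t\ge\min\{\sqrt{K/2},\lambda/3\}$, which gives the second claim.

> **Theorem C.2.** If $w\ge K$, then $H^*_{\rm lin}(m)=K$. If $w<K$, then $C/w\le H^*_{\rm lin}(m)\le C$. Consequently
> $$\min_{m\ge d}\ m\,H^*_{\rm lin}(m)=d\min\{C,K^2\}.$$

The proof of Theorem C.1(b) also shows that no number of heads suffices when $m<d$.

### C.2 Proof of Theorem C.1(a)

Give each column its own finite set of *copies*. An *alignment* on $H$ heads assigns to each $K$-set $A$ and head $h$ two labels $\ell^q_h(A),\ell^k_h(A)$ and two real weights $a_h(A),b_h(A)$. Each label is blank or is a copy of a column in $A$. Blanks match nothing. For all $A,B$ and $c\in A\cap B$, we require

$$\sum_{h:\ \ell^q_h(A)=\ell^k_h(B)\text{ is a copy of }c}a_h(A)\,b_h(B)=1.\tag{4}$$

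> **Lemma C.3.** An alignment on $H$ heads gives a flat layer with $H$ heads, $m=d$ and $p=d+2$ that computes (1) exactly.

*Proof.* In head $h$, a token with set $A$ has query $q_c$ if $\ell_h^q(A)$ is a copy of $c$. It has key $k_{c'}$ and value $(1,b_h(A),b_h(A)v_{c'})$ if $\ell^k_h(A)$ is a copy of $c'$. Blank labels give zero vectors. Set $\beta_h=1$, and set $M_{hi}=1$ exactly when $\ell^q_h(A_S)$ matches $\ell^k_h(A_i)$.

One minus the first coordinate of $o_h$ is the reciprocal of the denominator in (2). So, when $\ell_h^q(A_S)$ is a copy of $c$, the readout can recover

$$\sum_iM_{hi}\,e^{q_{Sc}\cdot k_{ic}}\,b_h(A_i)\,(1,v_{ic}).$$

Multiply by $a_h(A_S)$ and sum over these heads. By (4), the result consists of the denominator and the numerator of $T_c$. ∎

The two repairs of Section 1 are alignments with unit weights on $C$ and $K^2$ heads. It remains to find one on $O(K\lambda)$ heads.

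**The grid.** For an even integer $s\ge96^2$, put

$$r=s^2,\qquad g=s+1,\qquad t=rg,\qquad N=2^8Kt.$$

Each column has $r^2g$ copies, arranged in an $r\times r$ grid of *gadgets* with $g$ copies each. A *majority* consists of $(g+1)/2$ copies of one gadget. A *horizontal quorum* consists of a majority in each gadget of one row. A *vertical quorum* is defined in the same way on the transposed grid.

> **Proposition C.4.** Suppose $K\ge t$ and $C/K\le s^{t/32}$. The copies can be placed in $N$ bins so that any $K$ columns have horizontal quorums that together put at most 80 copies in each bin. The same placement has this property for vertical quorums.

*Proof. The placement.* Place the copies of each column by an independent, uniformly random injection into $[N]$. This is possible because $N\ge rt$.

Let $U\subseteq[N]$ have density $\rho=|U|/N$. Say that $U$ *blocks* a gadget if it contains a majority of its copies. Let $X_c(U)$ be $g$ times the number of blocked gadgets of $c$. Let $E_c(U)$ be the number of copies of $c$ in $U$. We claim that some placement satisfies, for all $U$,

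$$\begin{aligned}
\text{(P1)}\quad&\textstyle\sum_cX_c(U)\,\mathbf 1[X_c(U)\ge ts/2]\le24|U|&&\text{if }\rho\le2^{-8},\\
\text{(P2)}\quad&\textstyle\sum_cX_c(U)\,\mathbf 1[X_c(U)\ge t/2]\le24|U|&&\text{if }\rho\le s^{-1},\\
\text{(P3)}\quad&\textstyle\sum_cE_c(U)\,\mathbf 1[E_c(U)\ge t/2]\le24|U|&&\text{if }\rho\le s^{-8}.
\end{aligned}$$

Fix a nonempty $U$. Any $j$ given copies of a column all land in $U$ with probability at most $\rho^j$. If $\rho\le2^{-8}$, at least $b$ of its gadgets are blocked with probability at most $(r^22^g\rho^{g/2})^b\le\rho^{gb/4}$, since $r^2\le2^g$. If $\rho\le s^{-8}$, then $\Pr[E_c\ge j]\le(r^2g\rho)^j\le\rho^{j/4}$, since $r^2g\le s^6$. In all three cases, therefore, the variable is at least $j$ with probability at most $\rho^{j/4}$.

Write $J$ for the threshold and $Y_c$ for the summand in any one of the three inequalities. In each case $\rho^{J/16}\le s^{-t/32}\le K/C$, so $C\rho^{J/8}\le K\rho\le|U|$. Also

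$$\mathbb E\,\rho^{-Y_c/8}\le1+\sum_{j\ge J}\rho^{j/8}\le1+2\rho^{J/8}.$$

Independence and Markov's inequality give $\Pr[\sum_cY_c>24|U|]\le(e^2\rho^3)^{|U|}$. There are at most $(e/\rho)^{|U|}$ sets of this size. The total failure probability is thus at most $3\sum_{n\ge1}(e^32^{-16})^n<1$, proving the claim.

*One greedy round.* Suppose that $k\le K$ columns still need quorums. Start with empty sets of bins $W$ and $W'$. Call a row *usable* if $W'$ blocks none of its gadgets and $W$ blocks at most $s$ of them.

While some remaining column has a usable row, give it a quorum in that row, as follows. In each gadget not blocked by $W$, choose a majority outside $W$. In each other gadget, choose a majority outside $W'$. Then add the chosen bins to $W$ and $W'$, respectively. The round puts at most two copies in each bin, and throughout it $|W|\le kt$ and $|W'|\le ksg=kt/s$.

When the round stops, every row of a remaining column fails one of the two tests, so at least half of its rows fail the same test. Hence $X_c(W)\ge ts/2$ or $X_c(W')\ge t/2$. By (P1) and (P2), the number of remaining columns is at most

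$$\frac{24kt}{ts/2}+\frac{24kt/s}{t/2}=\frac{96k}{s}\le\frac k{\sqrt s}.$$

After 28 rounds, each bin holds at most 56 copies, and the set $A'$ of remaining columns has size at most $Ks^{-14}$.

*The last round.* We select all but $t/2$ copies of every column in $A'$, with at most 24 selected copies per bin. Consider the network with capacity $r^2g-t/2$ from the source to each column, capacity 1 from a column to each of its bins, and capacity 24 from each bin to the sink. By integral max-flow min-cut, the selection exists if

$$\sum_{c\in A'}\big(E_c(U)-t/2\big)_+\le24|U|\quad\text{for all }U.$$

For $\rho\le s^{-8}$ this follows from (P3). For larger $\rho$, the left side is at most $|A'|s^6\le Ks^{-8}\le|U|$.

A gadget without a selected majority has lost more than $g/2$ copies. Each column has fewer than $r$ such gadgets, so some row has none and supplies a quorum. The total load is at most $56+24=80$. Properties (P1)–(P3) are invariant under transposition, which gives the vertical case. ∎

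*Proof of Theorem C.1(a).* Take the least even $s\ge96^2$ with $s^{t/32}\ge C/K$. If $s=96^2$, then $t$ is an absolute constant. Otherwise, let $t'$ be the value of $t$ at $s-2$. Since $t'\le(s-2)^4$, minimality gives $(t')^{t'/128}<C/K$, and so $t\le2t'\le256\lambda$. In both cases $t=O(\lambda)$. If $K<t$, use the alignment on $K^2$ heads. Otherwise apply Proposition C.4, and fix horizontal and vertical quorums for every $K$-set.

Use one head for each $(n,i,j)\in[N]\times[80]^2$. Its query label for $A$ is the $i$-th copy that the horizontal quorums of $A$ put in bin $n$. Its key label for $B$ is the $j$-th copy that the vertical quorums of $B$ put there. A label is blank if there is no such copy. Every copy chosen by both sides then matches in exactly one head.

Number the copies in each gadget by $z\in[g]$. For a majority $I\subseteq[g]$, define

$$P_I(z)=\prod_{z'\in[g]\setminus I}(1-z/z'),\qquad\omega_z=(-1)^{z-1}\binom gz.$$

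A copy $z$ in a chosen majority $I$ has weight $\omega_zP_I(z)$ on the query side and $P_I(z)$ on the key side.

For $c\in A\cap B$, the two quorums share exactly one gadget, in which they choose majorities $I$ and $I'$. The polynomial $P_IP_{I'}$ vanishes on $[g]\setminus(I\cap I')$. It has degree $g-1$, so its $g$-th finite difference is zero. Therefore

$$\sum_{z\in I\cap I'}\omega_zP_I(z)P_{I'}(z)=P_I(0)P_{I'}(0)=1.$$

This is (4), on $80^2N=O(K\lambda)$ heads. ∎

### C.3 Limits of Exponential Sums

A *family* is a definable function $f(\varepsilon,z)$ of $\varepsilon\in(0,\varepsilon_0)$ and of $z$ in an open box. To *shrink* is to decrease $\varepsilon_0$ and pass to a nonempty open sub-box. All limits are taken as $\varepsilon\to0$.

> **Lemma C.5.** After shrinking, each of finitely many given families is analytic, has constant sign (possibly zero), and tends uniformly to $\pm\infty$ or to a bounded analytic function. In the latter case, its $z$-derivatives up to any prescribed order tend uniformly to those of the limit.

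*Proof.* Take a cell decomposition with $\varepsilon$ as the last coordinate. Over an open cell, the lowest band has the form $0<\varepsilon<\delta(z)$ with $\delta$ continuous and positive. On a compactly contained box we may therefore assume that $f$ is analytic and that $f$ and $\partial_\varepsilon f$ have constant signs. The pointwise limit exists in $[-\infty,\infty]$ and is definable. On a smaller closed box it is analytic or identically $\pm\infty$, and Dini's theorem gives uniform convergence.

Apply the same argument to each $z$-derivative $\partial f$. If $f$ has a finite limit $\bar f$, integration shows that the limit of $\partial f$ is finite and equals $\partial\bar f$. Repeat for higher derivatives. ∎

We use this lemma freely below.

A *kernel* is an analytic function on a product $X\times Y$ of open boxes. It has *rank at most $n$* if it is a sum of $n$ products $f(x)g(y)$, or equivalently if all its $(n+1)\times(n+1)$ minors vanish. The factors can be taken to be analytic. Finite rank is preserved by sums, products and derivatives, and a rank bound passes to pointwise limits.

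A *rational kernel* is a quotient of finite-rank kernels. A *rational family* is a quotient of families whose ranks are bounded independently of $\varepsilon$. Write $Du=\nabla_x\nabla_y^\top u$. Then $Du=0$ exactly when $u=f(x)+g(y)$.

> **Lemma C.6.** If $u$ has finite rank and $e^u$ is rational, then $Du=0$.

*Proof.* Let $\mathcal I$ be the set of finite-rank kernels $a$ for which $ae^u$ has finite rank. It is a nonzero ideal in the ring of finite-rank kernels. It is closed under derivatives, because $(\partial a)e^u=\partial(ae^u)-ae^u\partial u$.

Take a nonzero $a=\sum_{j\le n}f_j(x)g_j(y)$ of least rank $n$ in $\mathcal I$. For each $x$-derivative $\partial$, the element $f_1\partial a-(\partial f_1)a$ of $\mathcal I$ has rank below $n$, so it vanishes. Independence of the $g_j$ then makes each $f_j$ a constant multiple of $f_1$, and hence $n=1$. Thus $e^u$ has finite rank on a sub-box where $a\neq0$. By analyticity it suffices to work there.

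Fix an $x$-derivative $\partial$. The space $W=\operatorname{span}\{\partial u(x,\cdot):x\in X\}$ is finite-dimensional, so it contains $\partial^ju(x,\cdot)$ for all $j\ge1$. Let $\mathcal P_j$ be the span of products of at most $j$ elements of $W$, including constants. For fixed $x$,

$$e^{-u}\partial^je^u\in(\partial u)^j+\mathcal P_{j-1}.$$

The functions $\partial^je^u(x,\cdot)$, $j\ge0$, are linearly dependent because $e^u$ has finite rank. Hence $(\partial u(x,\cdot))^j\in\mathcal P_{j-1}$ for some $j\ge1$.

Apply this to a basis of $W$ chosen among the functions $\partial u(x,\cdot)$. Every monomial of large degree in that basis reduces to lower degree, so $W$ generates a finite-dimensional algebra. Each element of $W$ is therefore a root of a nonzero real polynomial and, being continuous, is constant. So $\partial u$ does not depend on $y$. ∎

> **Lemma C.7.** Let $\sigma$ be a nowhere zero rational family. After shrinking, $D\log|\sigma|\to D\log\bar\sigma$ for some positive rational kernel $\bar\sigma$. Moreover, a finite limit of a rational family is rational on a sub-box.

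*Proof.* First let $\sigma$ have rank at most $n$. Suppose that an entry of $D\log|\sigma|$ tends to $\pm\infty$. Take $n+1$ increasing values of each of the two coordinates involved, reversing one list if the limit is $-\infty$. By integration, the resulting matrix satisfies

$$\frac{|\sigma_{ij}\sigma_{i'j'}|}{|\sigma_{ij'}\sigma_{i'j}|}\to\infty\qquad(i<i',\ j<j').$$

Undoing an inversion thus multiplies a term of the determinant by a factor whose size tends to infinity. The diagonal term dominates, so the determinant is nonzero. This contradicts the rank bound.

Hence $D\log|\sigma|$ is bounded. For a base point $(x_0,y_0)$, the family

$$\tilde\sigma(x,y)=\frac{\sigma(x,y)\,\sigma(x_0,y_0)}{\sigma(x,y_0)\,\sigma(x_0,y)}$$

is then bounded above and away from zero. It tends, with its derivatives, to a positive kernel of rank at most $n$.

For a general $\sigma$, apply this to its numerator and denominator. We obtain $\sigma=f(\varepsilon,x)g(\varepsilon,y)\tilde\sigma$, where $\tilde\sigma$ tends to a positive rational kernel $\bar\sigma$. This proves the first claim. If $\sigma$ has a finite limit, then $fg$ tends to a kernel of rank at most one, which proves the second. ∎

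> **Lemma C.8.** Let $\sigma_1,\dots,\sigma_H$ be rational families and $u_1,\dots,u_H$ families of bounded rank. Suppose that
> $$F=\sum_{h=1}^H\sigma_he^{u_h}\to\bar F=\sigma_0e^{u_0},$$
> where $\sigma_0$ is a nonzero rational kernel and $u_0$ has finite rank. After shrinking, $Du_h\to Du_0$ for some $h$.

*Proof.* We use induction on $H$. For $H=0$ the hypothesis cannot hold. Shrink so that $\sigma_0$ has no zeros or poles. If $\sigma_H=0$, drop the last term. Otherwise, for each $x$-derivative $\partial$, consider the rational family

$$\mu_\partial=\partial\log|\sigma_H|+\partial u_H.$$

The operator $\partial-\mu_\partial$ kills the last term of $F$ and multiplies each other nonzero term by a rational family.

If some $\mu_\partial\to\pm\infty$, then $F-\partial F/\mu_\partial$ has $H-1$ terms and tends to $\bar F$, so induction applies. Otherwise each $\mu_\partial$ has a rational limit $\bar\mu_\partial$, by Lemma C.7, and

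$$(\partial-\mu_\partial)F\to(\partial\log|\bar F|-\bar\mu_\partial)\,\sigma_0e^{u_0}.$$

If one of these limits is nonzero, induction applies again.

In the remaining case, $\mu_\partial\to\partial\log|\bar F|$ for every $\partial$. Differentiate in $y$ and apply Lemma C.7 to $\sigma_H$. This gives

$$Du_H\to D\big(u_0+\log|\sigma_0/\bar\sigma_H|\big).$$

The family $u_H(x,y)-u_H(x,y_0)-u_H(x_0,y)+u_H(x_0,y_0)$ has bounded rank and is a double integral of $Du_H$. It therefore tends to a finite-rank kernel $\bar u$ with $D\bar u=\lim Du_H$. It follows that $e^{\bar u-u_0}=f(x)g(y)\sigma_0/\bar\sigma_H$ is rational. Lemma C.6 gives $D\bar u=Du_0$. ∎

### C.4 Proof of Theorem C.1(b)

Suppose that $H$ heads of width $m$ suffice, with value width $p$. Put $n=H(p+1)$ and take $S>1+nK\binom CK^2$. By (3) and definable selection, choose weights $\theta(\varepsilon)$ with error below $\varepsilon$. Let $\tau$ be the first coordinate of $\sum_cT_c$, and let $\hat\tau$ be the corresponding scalar computed from the readout.

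For each $K$-set $A$, we maintain an open box $X_A$ of contents for the last token. For each $K$-set $B$ and position $i<S$, we maintain a box $Y_{B,i}$. We shrink these boxes finitely many times. Say that head $h$ *serves* $(A,B,c)$ at position $i$ if

$$Du_{hi}\to D(q_c\cdot k_c)\quad\text{on }X_A\times Y_{B,i}.\tag{5}$$

This property survives shrinking.

*Step 1: every triple is served.* Fix $A$, $B$ and $c\in A\cap B$. Give the last token the set $A$ and content $x\in X_A$. Give each token $i<S$ the set $B$ and content $y_i\in Y_{B,i}$. Shrink so that all masks are constant. Then $\hat\tau$ depends on the $y_i$ only through

$$\sum_{i<S}\Psi_i,\qquad\Psi_i(x,y_i)=\big(M_{hi}e^{u_{hi}}(1,\hat v_{hi})\big)_{h\le H}\in\mathbb R^n.$$

Let $\partial_i$ be the derivative in the first coordinate of $v_{ic}$, and let $\Phi$ be the matrix with columns $\phi_i=\partial_i\Psi_i$. Shrink so that $\Phi$ has constant rank and one fixed minor of that order has the largest absolute value. Let $I$ be the set of columns of that minor, so $|I|\le n$.

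For $i\notin I$, Cramer's rule gives $\phi_i=\sum_{j\in I}\gamma_{ij}\phi_j$ with $|\gamma_{ij}|\le1$. Each $\gamma_{ij}$ is a linear function of $\phi_i$ whose coefficients do not depend on $y_i$.

By the constant rank theorem, every vector in $\ker\Phi$ is tangent to a fiber of $\sum_i\Psi_i$. Since $\hat\tau$ is constant on fibers,

$$\partial_i\hat\tau=\sum_{j\in I}\gamma_{ij}\,\partial_j\hat\tau.$$

By Lemma C.5, $\partial_j\hat\tau\to\partial_j\tau=e^{q_c\cdot k_{jc}}/Z$ for every $j<S$, where $Z$ is the denominator of $T_c$. The $\gamma_{ij}$ are bounded, so

$$\sum_{j\in I}\gamma_{ij}\,e^{q_c\cdot k_{jc}}\to e^{q_c\cdot k_{ic}}.$$

Freeze all $y_j$ with $j\ne i$. The left side is now a linear combination of the entries of $\phi_i$, with coefficients that depend only on $(\varepsilon,x)$. Each entry of $\phi_i$ is some $e^{u_{hi}}$ times a family of bounded rank. Lemma C.8 therefore shows that, after shrinking, some head serves $(A,B,c)$ at position $i$.

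Do this for every $i\notin I$ and every triple. Each triple excludes at most $n$ positions. By the choice of $S$, there is one position $i$ at which all triples are served. Fix it.

*Step 2: the capacity of a head.* When $A=B$, the limits in (5) are different for different columns. The $K$ columns thus need distinct heads, and $H\ge K$.

Let $\mathcal A_h(A)$ be the set of $c$ such that $h$ serves $(A,B,c)$ for some $B$. Define $\mathcal B_h(B)$ symmetrically. Fix a point in each box. Let $P_{hA}$ and $Q_{hB}$ be the Jacobians of $\hat q_h$ and $\hat k_{hi}$ at these points. Both have $m$ rows, and $Du_{hi}=P_{hA}^\top Q_{hB}$.

Choose a witness $B(c)$ for each $c\in\mathcal A_h(A)$. The matrix $P_{hA}^\top\,[Q_{hB(c)}]_{c\in\mathcal A_h(A)}$ has rank at most $m$. By (5), its limit has rank $d|\mathcal A_h(A)|$. Rank cannot increase in a limit, and the same argument applies to keys. Therefore

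$$|\mathcal A_h(A)|\le w,\qquad|\mathcal B_h(B)|\le w.\tag{6}$$

*Step 3: counting.* Let $t=Hw/K\ge1$, and suppose that $t\le K/(2w)$. We show that $t\ge\lambda/3$.

By (6), every $K$-set $B$ contains a column that lies in $\mathcal B_h(B)$ for at most $t$ heads. Hence all but at most $K-1$ columns $c$ have a set $B_c\ni c$ for which

$$G_c=\{h:c\in\mathcal B_h(B_c)\}$$

has size at most $t$. Call these columns *light*.

Let $u=\lceil K/w\rceil-1$. A set $U$ of $u$ heads contains $G_c$ for at most $K-1$ light columns. Indeed, suppose that a set $A$ consisted of $K$ such columns. Each triple $(A,B_c,c)$ with $c\in A$ is served by a head in $G_c\subseteq U$. Then (6) gives $K\le uw$, which is false.

Now choose $U$ uniformly at random. Since $(u+1-t)/H\ge1/(2t)$,

$$\Pr[G_c\subseteq U]=\prod_{0\le j<|G_c|}\frac{u-j}{H-j}\ge(2t)^{-t}.$$

Taking expectations gives $(C-K+1)(2t)^{-t}\le K-1$. Thus $C/K\le1+(2t)^t\le(3t)^{3t}$, and so $3t\ge\lambda$. ∎

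### C.5 Proof of Theorem C.2

*Upper bounds.* Set $\beta_h=0$. One head per column gives $H^*_{\rm lin}(d)\le C$.

For $m\ge Kd$, let the key and value of token $i$ be the coefficients of the vector polynomials of degree below $K$ that equal $k_{ic}$ and $v_{ic}$ at each $c\in A_i$. Head $h$ handles the $h$-th column $c$ of $A_S$. Its query is $(q_{Sc},cq_{Sc},\dots,c^{K-1}q_{Sc})$, and its mask keeps the tokens with $c\in A_i$. Evaluating the polynomial $o_h$ at $c$ is linear and gives $T_c$. So $K$ heads suffice, and Theorem C.1(b) shows that they are needed.

*Test inputs.* Now let $w<K$, and suppose that $H$ heads suffice with a linear readout. Let the context consist of more than $2H^2Cd$ *groups*, each containing one token for every $K$-set. Context tokens have zero queries and all-ones values. The keys of group $j$ form a variable $y_j$.

Fix $Hd$ vectors in $[-1,1]^d$, any $d$ of which are linearly independent. For each column $c$ and each such vector $q$, fix a last token that uses $c$. In that column it has query $q$, key 0 and value 0. Its other values are all ones. With $\tau$ and $\hat\tau$ as in Section C.4,

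$$\tau=K-\frac1Z,\qquad Z=1+\sum_{i<S:\,c\in A_i}e^{q\cdot k_{ic}}.$$

Shrink the box of $(y_j)_j$ for all $CHd$ last tokens at once. We may assume that the masks are constant, the tokenwise maps are analytic, and the derivatives of $\hat\tau$ up to order $2H$ converge. Linearity of the readout gives

$$\hat\tau=b+\sum_hN_h/Z_h.$$

Here $b$ is independent of the $y_j$, each $N_h$ and $Z_h$ is a sum of functions of single groups, and terms with $Z_h=0$ are omitted.

Fix a point $y^*$ of the box, and put $e_j=\nabla_{y_j}Z\ne0$ and $e_{hj}=\nabla_{y_j}Z_h$ there. By definability, $e_{hj}$ is eventually zero or its direction converges. Say that $h$ *follows* group $j$ if $e_{hj}$ is eventually nonzero and the line it spans tends to the line spanned by $e_j$.

*Some head follows all but fewer than $2H$ groups.* Fix the last token and suppose otherwise. We can then assign to each head two groups that it does not follow, with all $2H$ groups distinct. If $j$ is assigned to $h$, let $\xi_j$ be the projection of $e_j$ onto $e_{hj}^\perp$. Then $\xi_j\to\bar\xi_j$ with $\bar\xi_j\cdot e_j>0$.

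Differentiate at $y^*$ once in each of these $2H$ directions. For the two groups $j,j'$ of head $h$, every term of $\partial_{\xi_j}\partial_{\xi_{j'}}(N_h/Z_h)$ contains a factor $\partial_{\xi_j}Z_h$ or $\partial_{\xi_{j'}}Z_h$. These factors vanish at $(y_j^*,y_{j'}^*)$, whatever the other groups are. So the derivative of $\hat\tau$ is zero. But its limit is the corresponding derivative of $\tau$, namely

$$-(2H)!\,Z^{-2H-1}\prod_j\bar\xi_j\cdot e_j\ne0.$$

This contradiction proves the claim.

*Counting.* Choose such a head for each pair $(c,q)$. There are more than $2H\cdot CHd$ groups, so one group $j$ is followed in all these cases. For each $c$, some head $h(c)$ is chosen for at least $d$ of the vectors $q$.

Suppose that $h(c)=h$ for $w+1\le K$ columns, and take a token $i$ of group $j$ that uses all of them. The block of $e_{hj}$ belonging to token $i$ lies in the row space of the Jacobian of $\hat k_{hi}$ at $y^*$. This space has dimension at most $m$ and does not depend on the last token.

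After rescaling, that block tends to the vector with $q$ in the coordinates of $k_{ic}$ and zeros elsewhere. As $(c,q)$ varies, we obtain $(w+1)d>m$ linearly independent limits, which is impossible. Hence each head equals $h(c)$ for at most $w$ columns, and $C\le Hw$.

Finally, $mH^*_{\rm lin}(m)$ is at least $dK^2$ when $w\ge K$, and at least $dC$ when $w<K$. The two constructions attain these values. ∎

### C.6 Further Comparisons

**Remark C.9 (Ordinary softmax suffices).** The masks of Lemma C.3 can be moved into the logits, in the manner of Chu et al. Number the labels by integers, with different numbers for query blanks and key blanks. Adding $-\Lambda(\ell^q-\ell^k)^2$ to the logits takes three more coordinates, and (3) holds as $\Lambda\to\infty$. A start token with zero key and value supplies the sink. So Theorem 1's head count also holds for unmasked heads of width $d+3$.

**Remark C.10 (The inputs arise from one Nestor layer).** Encode a token by the coefficients of the three vector polynomials that interpolate its queries, keys and values, and of $-\prod_{a\in A}(z-a)^2$. This takes $3Kd+2K+1$ coordinates. Evaluation at $c$ is linear. It gives the projections of column $c$, and router scores whose top $K$ entries are exactly $A$. Both lower bounds use only one coordinate of $\sum_cT_c$. They therefore apply to a single column-routed layer with a linear router, linear projections, equal gates and a summed output.
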